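\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[3]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\barx}{\bar{x}}
\newcommand{\barR}{\bar{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Solving PET-Type Problems to High Accuracy\\ in Input-Sparsity Time or Logarithmically Many Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

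\begin{document}
\maketitle

\begin{abstract}
A PET-type problem maximizes $\sum_{j} p_j\ln(a_j^\top x)$ over the unit simplex, where the $a_j$ are the rows of a nonnegative $m\times n$ matrix $A$. The multiplicative gradient method finds an $\eps$-optimal solution in $O(\ln(n)/\eps)$ passes over $A$. We give a randomized method that does so in $\tO(\nnz(A)+n^{2.38})$ arithmetic operations, where $\tO$ hides factors polylogarithmic in $m$, $n$, $1/\eps$ and the inverse failure probability. A second implementation makes $O(\ln(n/\eps))$ passes and stores $\tO(n)$ rows and $\tO(n^2)$ other numbers. Neither bound involves a condition number or the smallest weight. We also determine how passes trade against memory. Let $2^{-n}\le\eps\le1/n$, and allow $\calM\ge n^C$ bits of memory, with $C$ an absolute constant. For instances with at most $\calM^7$ rows and $\lceil\log_2(1/\eps)\rceil$-bit entries, $\Theta(1+\ln(1/\eps)/\ln\calM)$ passes are necessary and sufficient. The upper bounds come from a reduction to problems with $\tO(n)$ terms. This reduction also admits a convex regularizer and any compact convex constraint set on which the forms $a_j^\top x$ are nonnegative.
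\end{abstract}

\section{Introduction}

This paper is about the concave program
\begin{equation}
f^*:={\max}_{x\in\Delta_n}\;\Big\{f(x):=\textstyle\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\}. \tag{P}\label{eq:P}
\end{equation}
Here $\Delta_n$ is the unit simplex in $\bbR^n$ with $n\ge2$, and the weights $p_j$ are positive and sum to one. The vectors $a_j\in\bbR^n_+\setminus\{0\}$ are the rows of a matrix $A$ with $\nnz(A)$ nonzero entries. Following Zhao~\cite{Zhao21}, we call \eqref{eq:P} a PET-type problem. Our interest is in the case of many rows and high accuracy.

We carry out the analysis for the composite problem
\begin{equation}
{\max}_{x\in\calX}\; f(x)-R(x), \tag{CP}\label{eq:CP}
\end{equation}
where $\calX\subseteq\bbR^n$ is compact and convex, and $R$ is convex and continuous on $\calX$. In \eqref{eq:CP} the entries of $A$ may have any sign, and we assume the following instead.
\begin{enumerate}[label=(A\arabic*)]
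\item\label{A1} For all $j\in[m]$ and $x\in\calX$, we have $a_j^\top x\ge0$.
\item\label{A2} We are given a point $x^0$ in $\calX_+:=\{x\in\calX:Ax>0\}$, a bound $D>0$ on the Euclidean diameter of $\calX$, and a number $\kappa\ge4$ such that $D\|a_j\|_2\le\kappa\,a_j^\top x^0$ for all $j$ and $R(x^0)-\min_{\calX}R\le\kappa$.
\end{enumerate}
Every instance of \eqref{eq:P} satisfies these assumptions with $R=0$, $x^0=(1/n)e$, $D=\sqrt2$ and $\kappa=2n$, where $e$ is the vector of ones. A feasible point is \emph{$\eps$-optimal} if its objective value is within $\eps$ of the maximum.

We use two measures of cost. The first is the number of arithmetic operations on real numbers, with square roots and logarithms included. The second is the number of \emph{passes}. In a pass the algorithm reads the pairs $(p_j,a_j)$ once, in an order that it does not control. It knows $m$ (or an upper bound on $m$) in advance.

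\subsection{Applications}

In positron emission tomography (PET), $x$ is a normalized image and each row corresponds to a detector bin~\cite{VSK85}. In maximum-likelihood estimation of mixture weights, $n$ is the number of components and $m$ is the sample size~\cite{VL93}. In log-optimal investment, $n$ is the number of assets and $m$ is the number of market scenarios~\cite{Cover84}. In the last two examples $m$ can exceed $n$ by many orders of magnitude.

Problem \eqref{eq:CP} covers the penalized versions of these problems. It also covers maximum-likelihood quantum state tomography~\cite{Hradil97}. There $\calX$ is the set of $d\times d$ density matrices, the $a_j$ are nonzero positive semidefinite matrices, $n=d^2$, and \ref{A2} holds with $x^0=I/d$ and $\kappa=2d$.

\subsection{The Multiplicative Gradient (MG) Method and Its Alternatives}

The classical algorithm for \eqref{eq:P} is the MG method, $x_i^{t+1}:=x_i^t\,\nabla_if(x^t)$. Each iteration costs one pass. Zhao~\cite{Zhao21} proved that $f^*-f(x^t)\le\ln(n)/(t+1)$ when $x^0=(1/n)e$. Related analyses and extensions appear in~\cite{Iusem92,LCL21,AKL22,Zhao22,CL26}. Zhao also compared MG with the relatively-smooth gradient method (RSGM)~\cite{BBT17,LFN18} and with the Frank--Wolfe method for logarithmically-homogeneous barriers (FW-LHB)~\cite{ZF23}. The guarantees of these three methods do not depend on the entries of $A$, but they are polynomial in $1/\eps$. The same is true of stochastic dual averaging with the logarithmic barrier (LB-SDA)~\cite{TCL24}.

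Second-order methods depend only logarithmically on $1/\eps$, at the price of many iterations. For $m\ge n$, standard path-following takes $\tO(\sqrt m)$ Newton steps. The global bound for the Newton sketch~\cite{PW17} is proportional to the initial gap of the self-concordant scaling of $f$, which can be $m\ln(n)$ when the weights are equal. The method of Lee, Song and Zhang~\cite{LSZ19} takes $\tO(m^{2.38})$ operations. Liu et al.~\cite{LPTWY25} obtain $\tO(mn+n^6\sqrt m)$ for tall problems that have the form of the dual of \eqref{eq:P}. For linear programs with an $m\times n$ constraint matrix, the known bounds include $\tO(\sqrt n\,(\nnz(A)+n^2))$ operations~\cite{LS15}, $\tO(mn+n^{2.5})$ operations~\cite{BLL21}, and $\tO(\sqrt n)$ passes in $\tO(n^2)$ space~\cite{LSZZZ23}.

\subsection{Motivation}

The comparison in~\cite{Zhao21} asks which method is best suited to \eqref{eq:P}. The methods above offer a choice between a number of passes that is logarithmic in the dimensions and one that is logarithmic in $1/\eps$. We ask whether one method can have both. In other words, can each pass halve the error bound on every instance?

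For least squares the answer is yes, because $\tO(n)$ well-chosen rows form a preconditioner. Jambulapati, Lee, Liu and Sidford~\cite{JLLS24} extended this to $\ell_p$ regression with $1<p\le2$ and to related losses, by combining row sampling with iterative refinement~\cite{AKPS19}. Their work is the closest to ours. Their refinement argument needs the Bregman divergence of the loss to grow superlinearly, so that a shorter step reduces the model error faster than it reduces the gain.

The divergence of $-\ln(\cdot)$ is $r-1-\ln r$, where $r$ is the ratio of the new value of $a_j^\top x$ to the old one. It grows only linearly, and it is infinite at $r=0$. Assumption \ref{A1} lets us remove the singularity by averaging with the current point. The linear growth is the real obstacle. To overcome it we measure progress by a convex majorant of the objective gap, and we precondition with an entropy of the vector $Ax$ rather than of $x$.

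\subsection{Contributions}

\begin{enumerate}[label=\roman*)]
\item We introduce the \emph{sampled entropic refinement} (SER) method. Under \ref{A1} and \ref{A2} it reduces \eqref{eq:CP}, with high probability, to $O(\ln^2(\kappa/\eps))$ convex problems over $\calX$, each built from $\tO(n)$ rows (Theorem~\ref{thm:main}).
\item We deduce that every instance of \eqref{eq:P} can be solved with high probability in $\tO(\nnz(A)+n^{2.38})$ operations. A second implementation makes $O(\ln(n/\eps))$ passes and stores $\tO(n^2)$ numbers (Corollary~\ref{cor:P}). To our knowledge, neither an $\tO(\nnz(A)+\mathrm{poly}(n))$ bound nor a polylogarithmic pass bound with $\tO(\mathrm{poly}(n))$ memory was known for \eqref{eq:P}.
\item We prove that any algorithm with $\calM$ bits of memory needs $\Omega(\ln(1/\eps)/\ln\calM)$ passes, provided that $n$ and $\calM$ are at least $\log_2(1/\eps)$ and $\calM$ exceeds an absolute constant (Theorem~\ref{thm:lower}). SER matches this bound up to a constant factor when $\calM\ge n^C$ and $2^{-n}\le\eps\le1/n$, on instances of size polynomial in $\calM$ with short entries (Corollary~\ref{cor:tight}).
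\end{enumerate}

Several ingredients are borrowed. The inner loop is regularized dual averaging~\cite{Nest09,Xiao10} with the gradient correction of~\cite{JZ13}. Subsampled reference functions were used for smooth, strongly convex problems in~\cite{HXBBM20}. Our sampling result, Proposition~\ref{prop:sample}, is a variant of the multiscale sparsification theorem of~\cite{JLLS24}, which builds on~\cite{BLM89,CP15}. We prove it in full because we need unbiased samples, signed test functions and a one-pass construction; the last of these follows the ideas of~\cite{CMP16,WY23}. Pointer chasing is a standard source of streaming lower bounds; see~\cite{GM08,AKZ19} for related bounds for linear programming. The main new steps are Lemmas~\ref{lem:key} and~\ref{lem:epoch} and the hard instances of Section~\ref{sec:lower}.

\section{The SER Method and Its Convergence Rate}\label{sec:method}

Fix an accuracy $\eps\in(0,1)$, a failure probability $\rho\in(0,1)$ and a parameter $\gamma\in(0,1/4]$. On a first reading one may take $\gamma=1/4$. From now on $\tO$ hides factors polynomial in $\ln(mn\kappa/(\gamma\eps\rho))$. We set
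\begin{gather*}
K:=\Big\lceil\frac{\ln(2\kappa/\eps)}{\ln(1/(2\gamma))}\Big\rceil,\qquad S:=\frac{4\kappa^3}{\eps^2},\qquad \Lambda:=\ln S,\qquad L:=\Big\lceil\log_2\frac{mS}{\eps}\Big\rceil,\qquad T:=\Big\lceil\frac{96\Lambda}{\gamma^3}\Big\rceil,\\
\eta:=\frac{\gamma^2}{8},\qquad \alpha:=\frac{\gamma^3}{700\Lambda},\qquad \zeta:=\frac{\gamma\eps}{4},\qquad \rho':=\frac{\rho}{4K(T+L)}.
\end{gather*}
We use a Huber-type function on $\bbR$, together with a shifted entropy and a rational function on $[-1,\infty)$:
\begin{equation*}
H(t):=\min\{t^2,|t|\}=\frac{t^2}{\max\{1,|t|\}},\qquad h(t):=(2+t)\ln\Big(1+\frac t2\Big)-t,\qquad \phi(t):=\frac{t}{1+(1-\gamma)t}.
\end{equation*}
Note that $h'(t)=\ln(1+t/2)$ and $h''(t)=1/(2+t)$, so $h$ is convex and nonnegative.

The method runs for $K$ epochs. An epoch starts at a point $\barx\in\calX_+$, relative to which we define
\begin{equation*}
b_j:=\frac{a_j}{a_j^\top\barx},\qquad t_j(u):=b_j^\top u-1=b_j^\top(u-\barx),\qquad \barR(u):=R(u)-\ip{\nabla f(\barx)}{u}.
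\end{equation*}
Thus $\nabla f(\barx)=\sum_jp_jb_j$. For $w\in\bbR^m_+$ we write $H_w(u):=\sum_jw_jH(t_j(u))$ and $h_w(u):=\sum_jw_jh(t_j(u))$. Given probabilities $q\in(0,1]^m$, a \emph{sample} is a random vector $w$ with independent entries, where $w_j=p_j/q_j$ with probability $q_j$ and $w_j=0$ otherwise.

\medskip\noindent\textbf{The SER method.} For $k=0,\ldots,K-1$, let $\barx:=x^k$ and do the following.
\begin{enumerate}[label=\arabic*.]
\item Compute $\nabla f(\barx)$ and the probabilities $q$ of Section~\ref{sec:sample}. Draw independent samples $w^0,\ldots,w^T$.
\item For $i=1,\ldots,T$, find $u^i\in\calX$ that minimizes
\begin{equation}
\Psi_i(u):=i\,\barR(u)+\textstyle\sum_{l=1}^{i-1}\ip{g^l}{u}+\eta^{-1}h_{w^0}(u) \label{eq:Psi}
\end{equation}
over $\calX$ to within $\zeta$, and set $g^i:=\sum_jw^i_j\,\phi(t_j(u^i))\,b_j$.
\item Set $x^{k+1}:=\gamma\barx+(1-\gamma)\,T^{-1}\sum_{i=1}^Tu^i$.
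\end{enumerate}

Only Step 1 touches the full data. Up to an additive constant, minimizing $\eta\Psi_i$ is a problem of the form
\begin{equation}
{\min}_{u\in\calX}\;\lambda R(u)+\ip{c}{u}+\textstyle\sum_{j:\,w_j>0}w_j\,(1+b_j^\top u)\ln(1+b_j^\top u), \tag{SP}\label{eq:SP}
\end{equation}
with $\lambda>0$, and the required accuracy is $\eta\zeta=\gamma^3\eps/32$. Let $x^*$ be a fixed optimal solution of \eqref{eq:CP}, which necessarily lies in $\calX_+$. Let $\delta(x):=f(x^*)-R(x^*)-f(x)+R(x)$ be the objective gap.

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}. With probability at least $1-\rho$, the SER method satisfies
\begin{equation*}
\delta(x^k)\le2\kappa\,(2\gamma)^k\qquad\text{for all }k=0,\ldots,K,
\end{equation*}
so that $x^K$ is $\eps$-optimal, and each of its $KT$ instances of \eqref{eq:SP} has $\tO(n/\gamma^6)$ terms. On the same event, the remaining work of an epoch can be done in either of two ways:
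\begin{enumerate}[label=(\roman*)]
\item\label{it:pass} in one pass, storing $\tO(n/\gamma^9)$ weighted rows and $\tO(n^2)$ other numbers; or
\item\label{it:time} when $\gamma=1/4$, in $\tO(\nnz(A)+n^{2.38})$ arithmetic operations.
\end{enumerate}
\end{theorem}

We record the consequences for \eqref{eq:P} before turning to the proof.

\begin{corollary}\label{cor:P}
For every instance of \eqref{eq:P}, an $\eps$-optimal solution can be found with probability at least $1-\rho$
\begin{enumerate}[label=(\roman*)]
\item in $\tO(\nnz(A)+n^{2.38})$ arithmetic operations; or
\item in $\lceil\log_2(4n/\eps)\rceil$ passes and polynomial time, storing $\tO(n^2)$ numbers; or
\item for any $\gamma\in(0,1/4]$, in $\lceil\ln(4n/\eps)/\ln(1/(2\gamma))\rceil$ passes, storing $\tO(n^2/\gamma^9)$ numbers.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\kappa=2n$. For (i), Appendix~\ref{app:sub} solves each instance of \eqref{eq:SP} in $\tO(n^{2.38})$ operations. Its failure probability $\rho'$ is included in the union bound in the proof of Theorem~\ref{thm:main}. For (ii) and (iii), solve \eqref{eq:SP} by the ellipsoid method, which needs $O(n^2)$ additional numbers.
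\end{proof}

\begin{remark}
If $\eps\ge n^{-c}$ and $m\le n^c$ for a fixed $c\ge 1$, and $\rho$ is fixed, then part (iii) gives $O(c/\tau)$ passes with $\tO(n^{2+\tau})$ numbers, for each $\tau\in(0,1]$. Also, the error bound in~\cite[Section~3]{Zhao21} shows that the distance from $x$ to the optimal set of \eqref{eq:P} is at most a data-dependent constant times $\sqrt{\delta(x)}$. Hence these distances also decrease geometrically along $x^0,\ldots,x^K$.
\end{remark}

The analysis tracks the function
\begin{equation}
G(x):=R(x)-R(x^*)+\sum_{j=1}^mp_j\Big(\frac{a_j^\top x^*}{a_j^\top x}-1\Big),\qquad x\in\calX_+ .
\end{equation}
For \eqref{eq:P} we have $G(x)=\sum_ix_i^*\nabla_if(x)-1$. This is the quantity $\sum_ix_i^*\ln\nabla_if(x)$ of~\cite[Lemma~3]{Zhao21} with each logarithm replaced by its tangent at one. When a ratio $a_j^\top x^*/a_j^\top x$ is large, $G$ records the ratio itself, whereas $\delta$ records only its logarithm.

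\begin{lemma}\label{lem:G}
The function $G$ is convex, $G\ge\delta$ on $\calX_+$, and $G(x^0)\le2\kappa$. Moreover, $H_p(x^*)\le2G(\barx)$.
\end{lemma}

\begin{proof}
Convexity follows from that of $R$ and of $y\mapsto1/y$. Put $s_j:=a_j^\top x^*/a_j^\top x$. Then $s_j-1\ge\ln s_j$ gives $G\ge\delta$. At $x=x^0$, \ref{A2} gives $s_j-1\le\kappa$, and hence $G(x^0)\le2\kappa$. Optimality of $x^*$ along the segment to $x$, together with the convexity of $R$, yields $R(x)-R(x^*)\ge\sum_jp_j(1/s_j-1)$. Therefore
\[
G(x)\ge\sum_jp_j\frac{(s_j-1)^2}{s_j}\ge\frac12\sum_jp_jH(s_j-1).
\]
For $x=\barx$ we have $s_j-1=t_j(x^*)$.
\end{proof}

The next inequality explains the choice of $\phi$. Its left side is what dual averaging controls. Its right side contains both the contraction of $G$ and a surplus that will absorb the sampling errors.

\begin{lemma}\label{lem:key}
Let $u\in\calX$ and $x:=\gamma\barx+(1-\gamma)u$, and write $t_j:=t_j(u)$ and $t_j^*:=t_j(x^*)$. Then $x\in\calX_+$ and
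\begin{equation*}
\barR(u)-\barR(x^*)+\sum_jp_j\,\phi(t_j)(t_j-t_j^*)\;\ge\;\frac{G(x)-\gamma G(\barx)}{1-\gamma}+\gamma\sum_jp_j\,t_j\phi(t_j).
\end{equation*}
\end{lemma}

\begin{proof}
Let $E$ denote the left side, and put $r_j:=b_j^\top x=1+(1-\gamma)t_j$. By \ref{A1} we have $t_j\ge-1$, so $r_j\ge\gamma>0$. Since $(1-\gamma)(\phi(t_j)-1)=\gamma-1/r_j$,
\[
(1-\gamma)E=(1-\gamma)\big(R(u)-R(x^*)\big)+\sum_jp_j\Big(\gamma-\frac1{r_j}\Big)(t_j-t_j^*).
\]
By the convexity of $R$,
\[
G(x)-\gamma G(\barx)\le(1-\gamma)\big(R(u)-R(x^*)\big)+\sum_jp_j\Big(\frac{1+t_j^*}{r_j}-1-\gamma t_j^*\Big).
\]
When we subtract, the terms in $t_j^*$ cancel, and we are left with
\[
(1-\gamma)E-G(x)+\gamma G(\barx)\ge\sum_jp_j\Big(1+\gamma t_j-\frac{1+t_j}{r_j}\Big)=\gamma(1-\gamma)\sum_jp_j\frac{t_j^2}{r_j}.
\]
Finally, $t_j^2/r_j=t_j\phi(t_j)$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For all $t,t'\ge-1$ we have $|\phi(t)|\le\min\{1,|t|\}/\gamma$, $\;t\phi(t)\ge H(t)/2$, and
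\begin{equation}
|\phi(t)|\,|t-t'|\le\frac1\eta\Big[h(t)+h(t')-2h\Big(\frac{t+t'}2\Big)\Big]+\frac\gamma2\,t\phi(t). \label{eq:young}
\end{equation}
\end{lemma}

\begin{proof}
Put $r:=1+(1-\gamma)t=\gamma+(1-\gamma)(1+t)$. Then $\gamma(2+t)\le r\le2\max\{1,|t|\}$, which gives the first two claims. Now let $z:=|t-t'|$ and $y:=2+t+z$, and let $j_0$ denote the bracket in \eqref{eq:young}. Between $t$ and $t'$ we have $h''\ge1/y$, so $j_0\ge z^2/(4y)$. Writing $\phi$ for $\phi(t)$, we obtain
\[
|\phi|z\le\frac{z^2}{8\eta y}+2\eta\phi^2y\le\frac{j_0}{2\eta}+\frac{2\eta}\gamma\,t\phi+\frac{2\eta}{\gamma}|\phi|z,
\]
where we used $\phi^2(2+t)\le t\phi/\gamma$ and $|\phi|\le1/\gamma$. Since $2\eta/\gamma=\gamma/4\le1/2$, rearranging gives \eqref{eq:young}.
\end{proof}

We now state what we need from the samples. We shall see that every epoch satisfies
\begin{equation}
D\|b_j\|_2\le S\qquad\text{for all }j\in[m], \label{eq:range}
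\end{equation}
so that $t_j(u)\in[-1,S]$ on $\calX$. Call a function $\chi:[-1,S]\to\bbR$ \emph{admissible} if $\chi(0)=0$ and
\begin{equation}
|\chi(t)-\chi(t')|\le\min\big\{1,\max\{|t|,|t'|\}\big\}\,|t-t'|\qquad\text{for all }t,t'. \label{eq:adm}
\end{equation}
By inspecting derivatives, $h/\Lambda$ is admissible, and so is $\lambda H/2$ for each $\lambda\in[-1,1]$. Taking $t'=0$ in \eqref{eq:adm} shows that $h\le\Lambda H$ on $[-1,S]$.

\begin{prop}\label{prop:sample}
Under \eqref{eq:range}, one can compute probabilities $q_j\ge p_j$ with $\sum_jq_j=\tO(n/\alpha^2)$ that have the following property. For any fixed admissible functions $\chi_1,\ldots,\chi_m$, a sample $w$ satisfies, with probability at least $1-\rho'$,
\begin{equation}
\Big|\sum_j(w_j-p_j)\,\chi_j(t_j(u))\Big|\le\alpha\big(H_p(u)+\eps\big)\qquad\text{for all }u\in\calX. \label{eq:unif}
\end{equation}
The computation can be done deterministically in one pass, storing $\tO(n^2)$ numbers and producing $q_j$ when row $j$ is read. Alternatively, it can be done in $\tO(\nnz(A)+n^{2.38})$ operations, with failure probability at most $L\rho'$.
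\end{prop}

The proof is in Section~\ref{sec:sample}. We use the proposition to analyze one epoch.

\begin{lemma}\label{lem:epoch}
Suppose that \eqref{eq:range} holds and that $q$ is as in Proposition~\ref{prop:sample}. Then, with probability at least $1-(2T+1)\rho'$, the epoch that starts at $\barx=x^k$ gives $G(x^{k+1})\le2\gamma\max\{G(x^k),\eps\}$.
\end{lemma}

\begin{proof}
Let $V:=\max\{G(\barx),\eps\}$, so that $H_p(x^*)\le2V$ by Lemma~\ref{lem:G}. Put
\[
u^{T+1}:=x^*,\qquad Y:=\sum_{i=1}^TH_p(u^i),\qquad J_w(u,v):=h_w(u)+h_w(v)-2h_w\Big(\frac{u+v}2\Big).
\]

\emph{Step 1: a regret inequality.} The function $\Psi_i-\eta^{-1}h_{w^0}$ is convex, and $\Psi_i((u^i+v)/2)\ge\Psi_i(u^i)-\zeta$ for all $v\in\calX$. Hence
\[
\Psi_i(v)\ge\Psi_i(u^i)+\eta^{-1}J_{w^0}(u^i,v)-2\zeta .
\]
Define $\Psi_{T+1}$ by \eqref{eq:Psi} as well, so that $\Psi_{i+1}=\Psi_i+\barR+\ip{g^i}{\cdot}$ for $i\le T$. Take $v=u^{i+1}$, sum over $i=1,\ldots,T$, and use $\Psi_1(u^1)\ge\barR(u^1)$. This gives
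\begin{multline*}
\sum_{i=1}^T\Big[\barR(u^i)-\barR(x^*)+\ip{g^i}{u^i-x^*}\Big]\\
\le\frac{h_{w^0}(x^*)}\eta+2T\zeta+\sum_{i=1}^T\Big[\ip{g^i}{u^i-u^{i+1}}-\frac{J_{w^0}(u^i,u^{i+1})}\eta\Big].
\end{multline*}
Write $t^i_j:=t_j(u^i)$ and $t_j^*:=t_j(x^*)$. By \eqref{eq:young},
\[
\ip{g^i}{u^i-u^{i+1}}\le\eta^{-1}J_{w^i}(u^i,u^{i+1})+\frac\gamma2\sum_jw^i_j\,t^i_j\phi(t^i_j).
\]
With $c^i_j:=\phi(t_j^i)\big((1-\gamma/2)t_j^i-t_j^*\big)$, we conclude that
\begin{equation}
\sum_{i=1}^T\Big[\barR(u^i)-\barR(x^*)+\sum_jw_j^ic_j^i\Big]\le\frac{h_{w^0}(x^*)}\eta+2T\zeta+\frac1\eta\sum_{i=1}^T\big(J_{w^i}-J_{w^0}\big)(u^i,u^{i+1}). \label{eq:regret}
\end{equation}

\emph{Step 2: sampling errors.} Apply Proposition~\ref{prop:sample} to each of $w^0,\ldots,w^T$ with $\chi_j=h/\Lambda$. Outside an event of probability $(T+1)\rho'$, we have $|h_{w^i}-h_p|\le\Lambda\alpha(H_p+V)$ on $\calX$ for all $i$. In particular,
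\begin{equation}
h_{w^0}(x^*)\le2\Lambda V+3\Lambda\alpha V\le3\Lambda V. \label{eq:err1}
\end{equation}
Each $J_w$ is a combination of three values of $h_w$, and $H_p((u+v)/2)\le H_p(u)+H_p(v)$. Therefore
\begin{align}
\sum_{i=1}^T\big(J_{w^i}-J_{w^0}\big)(u^i,u^{i+1})&\le2\Lambda\alpha\sum_{i=1}^T\big[3H_p(u^i)+3H_p(u^{i+1})+4V\big]\notag\\
&\le2\Lambda\alpha\,(6Y+10TV). \label{eq:err2}
\end{align}
Next, Lemma~\ref{lem:scalar} gives $|c_j^i|\le(2/\gamma)\big(H(t_j^i)+H(t_j^*)\big)$. We may thus write
\[
c_j^i=\frac4\gamma\big(\chi_j^i(t_j^i)+\chi^i_j(t_j^*)\big),\qquad\text{where }\chi_j^i=\lambda_j^iH/2\text{ and }|\lambda_j^i|\le1.
\]
The numbers $\lambda_j^i$ depend only on $\barx$, $u^i$ and $x^*$, so they are independent of $w^i$ given $\barx$ and $q$. Condition on them and use \eqref{eq:unif} at the two points $u^i$ and $x^*$. Outside a further event of probability $T\rho'$, we get
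\begin{equation}
\sum_{i=1}^T\Big|\sum_j(w_j^i-p_j)c_j^i\Big|\le\frac{4\alpha}\gamma\,(Y+4TV). \label{eq:err3}
\end{equation}

\emph{Step 3: contraction.} Let $\hat x^i:=\gamma\barx+(1-\gamma)u^i$. By Lemma~\ref{lem:key} and the bound $t\phi(t)\ge H(t)/2$,
\[
\barR(u^i)-\barR(x^*)+\sum_jp_jc_j^i\ge\frac{G(\hat x^i)-\gamma V}{1-\gamma}+\frac\gamma4H_p(u^i).
\]
Combine this with \eqref{eq:regret}--\eqref{eq:err3}, and use $\eta=\gamma^2/8$, $\Lambda\ge1$ and $\gamma\le1/4$:
\[
\sum_{i=1}^T\frac{G(\hat x^i)-\gamma V}{1-\gamma}+\frac\gamma4Y\le\frac{24\Lambda V}{\gamma^2}+2T\zeta+\frac{\Lambda\alpha}{\gamma^2}\,(97Y+164TV).
\]
By the choice of $T$, $\zeta$ and $\alpha$, the three terms on the right are at most $\gamma TV/4$, $\gamma TV/2$ and $\gamma(Y+TV)/4$, respectively. The terms in $Y$ cancel, and so $T^{-1}\sum_iG(\hat x^i)\le2\gamma V$. Since $x^{k+1}$ is the average of the $\hat x^i$ and $G$ is convex, the lemma follows.
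\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \ref{A1} and Step 3 of the method, $a_j^\top x^k\ge\gamma^ka_j^\top x^0$. For $k<K$ we have $\gamma^{-k}\le(2\gamma)^{-2k}\le(2\kappa/\eps)^2$. Together with \ref{A2}, this proves \eqref{eq:range} in every epoch.

By the Chernoff bound, a sample has at most $2\sum_jq_j+O(\ln(1/\rho'))=\tO(n/\gamma^6)$ nonzero entries, except with probability $\rho'$. An epoch involves $2T+1$ events from Lemma~\ref{lem:epoch}, $T+1$ size bounds, $L$ events in the computation of $q$, and $T$ more if the solver for \eqref{eq:SP} is randomized. Each fails with probability at most $\rho'$, given the earlier ones, and $K(4T+L+2)\rho'\le\rho$. Suppose that none fails. Since $2\kappa(2\gamma)^k>\eps$ for $k<K$, Lemmas~\ref{lem:G} and~\ref{lem:epoch} give $\delta(x^k)\le G(x^k)\le2\kappa(2\gamma)^k$ for all $k\le K$ by induction.

For \ref{it:pass}, we accumulate $\nabla f(\barx)$ during the pass that computes $q$, and we decide whether row $j$ enters each of the $T+1$ samples when it is read. The samples contain $\tO(n/\gamma^9)$ rows in total. For \ref{it:time}, use the second computation in Proposition~\ref{prop:sample}. The gradient, the samples and the vectors $g^i$ cost a further $\tO(\nnz(A)+n^2)$ operations.
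\end{proof}

\section{Row Sampling}\label{sec:sample}

In this section we construct $q$ and prove Proposition~\ref{prop:sample}. We assume \eqref{eq:range} throughout. The function $\sqrt H$ is even, and it is concave and increasing on $\bbR_+$. Hence it is subadditive, and
\begin{equation}
H(t-t')\le2H(t)+2H(t'). \label{eq:subadd}
\end{equation}

Define the scales $\nu_\ell:=2^{-\ell}S$ for $\ell=0,\ldots,L$, so that $\eps/(2m)\le\nu_L\le\eps/m$. We assign each row a width $\tau_{j\ell}$ at each scale. Start with $\tau_{j0}:=S$, and for $\ell=1,\ldots,L$ let
\begin{equation*}
\beta_{j\ell}:=\frac{p_j}{\nu_\ell\max\{1,\tau_{j,\ell-1}\}},\qquad M_\ell:=\frac{I}{8D^2}+\sum_j\beta_{j\ell}\,b_jb_j^\top,\qquad \tau_{j\ell}:=\max\Big\{\sqrt{\theta_{j\ell}},\frac{\tau_{j,\ell-1}}4\Big\}.
\end{equation*}
Here the $\theta_{j\ell}$ are any numbers that satisfy, for some $\Gamma\ge1$,
\begin{equation}
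\theta_{j\ell}\ge b_j^\top M_\ell^{-1}b_j\quad\text{for all }j,\qquad\text{and}\qquad\sum_j\beta_{j\ell}\theta_{j\ell}\le\Gamma. \label{eq:theta}
\end{equation}
With a sufficiently large absolute constant $C_0$, we set
\begin{equation}
\sigma_{j\ell}:=\frac{p_jH(\tau_{j\ell})}{\nu_\ell},\qquad Q:=\frac{C_0L^2}{\alpha^2}\ln\frac{mL}{\rho'},\qquad q_j:=\min\Big\{1,\;Q\sum_{\ell=0}^L\sigma_{j\ell}\Big\}. \label{eq:q}
\end{equation}
Since $\sigma_{j0}=p_j$, we have $q_j\ge p_j$.

\begin{lemma}\label{lem:size}
Condition \eqref{eq:theta} implies $\sum_jq_j\le8Q\Gamma(L+1)$. It can be met with $\Gamma=\tO(n)$ by each of the two computations described in Proposition~\ref{prop:sample}.
\end{lemma}

\begin{proof}
If $\tau_{j\ell}=\sqrt{\theta_{j\ell}}$, then $\max\{1,\tau_{j\ell}\}\ge\max\{1,\tau_{j,\ell-1}\}/4$, and so $\sigma_{j\ell}\le4\beta_{j\ell}\theta_{j\ell}$. Otherwise $H(\tau_{j\ell})\le H(\tau_{j,\ell-1})/4$, and so $\sigma_{j\ell}\le\sigma_{j,\ell-1}/2$. Hence $\sum_j\sigma_{j\ell}\le4\Gamma+\frac12\sum_j\sigma_{j,\ell-1}$. As $\sum_j\sigma_{j0}=1$, induction gives $\sum_j\sigma_{j\ell}\le8\Gamma$, which proves the first claim.

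\emph{One pass.} Let $M_\ell^{(j)}$ be defined like $M_\ell$, but with the sum restricted to the first $j$ rows. When row $j$ arrives, process $\ell=1,\ldots,L$ in turn: compute $\beta_{j\ell}$, update the matrix, and take $\theta_{j\ell}:=b_j^\top(M_\ell^{(j)})^{-1}b_j$. The first part of \eqref{eq:theta} holds because $M_\ell^{(j)}\preceq M_\ell$. By the matrix determinant lemma,
\[
\beta_{j\ell}\theta_{j\ell}=1-\frac{\det M_\ell^{(j-1)}}{\det M_\ell^{(j)}}\le\ln\frac{\det M_\ell^{(j)}}{\det M_\ell^{(j-1)}}.
\]
Summing over $j$ and using \eqref{eq:range}, we may take $\Gamma=n\ln(1+8S^2/\nu_L)=\tO(n)$.

\emph{Input-sparsity time.} Stack the rows $\sqrt{\beta_{j\ell}}\,b_j^\top$ on top of $I/(\sqrt8D)$. The numbers $\beta_{j\ell}b_j^\top M_\ell^{-1}b_j$ are leverage scores of this matrix, so their sum is at most $n$. For any matrix $U$ with $n$ columns, all leverage scores can be overestimated within a factor of two in $\tO(\nnz(U)+n^{2.38})$ operations, with failure probability $\rho'$~\cite{CW13,CLMMPS15}. Doing this for $\ell=1,\ldots,L$ gives $\Gamma=2n$.
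\end{proof}

The widths control the metric entropy of the sublevel sets of $H_p$. The scale-by-scale covering below follows~\cite{JLLS24}. For each single scale we use a perceptron argument, as in~\cite{Zhang02}.

\begin{lemma}\label{lem:cover}
Let $W>0$ and $\calB:=\{u\in\calX:H_p(u)\le W\}$. There are partitions $\calP_0,\ldots,\calP_L$ of $\calB$, each refining the previous one, such that $\calP_0=\{\calB\}$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{it:diam} If $u$ and $u'$ lie in the same cell of $\calP_\ell$, then $|t_j(u)-t_j(u')|\le\tau_{j\ell}$ for all $j$.
\item\label{it:card} We have $\ln|\calP_\ell|\le64(W/\nu_\ell)\ln(2m+1)$, and $\calP_\ell=\{\calB\}$ if $\nu_\ell>32W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=0$, property \ref{it:diam} follows from \eqref{eq:range}. Given $\calP_{\ell-1}$, take one of its cells and fix a point $u_0$ in it. For $u$ in the same cell, put $d:=u-u_0$. Since $|b_j^\top d|\le\tau_{j,\ell-1}$, \eqref{eq:subadd} gives
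\[
d^\top M_\ell d\le\frac18+\frac1{\nu_\ell}\sum_jp_jH(b_j^\top d)\le\frac18+\frac{4W}{\nu_\ell}.
\]
As long as some $j$ has $|b_j^\top d|>\tau_{j\ell}/2$, take the smallest such $j$ and replace $d$ by
\[
d-\mathrm{sign}(b_j^\top d)\,\frac{M_\ell^{-1}b_j}{2\tau_{j\ell}}.
\]
Because $b_j^\top M_\ell^{-1}b_j\le\tau_{j\ell}^2$, each replacement lowers $d^\top M_\ell d$ by more than $1/2-1/4=1/4$. The number of replacements is therefore an integer smaller than $1/2+16W/\nu_\ell$. If it is nonzero, then $16W/\nu_\ell>1/2$. In every case it is at most $\lfloor32W/\nu_\ell\rfloor$.

Split the cell according to the sequence of signed indices used. This produces at most $(2m+1)^{\lfloor32W/\nu_\ell\rfloor}$ parts. If $u$ and $u'$ have the same sequence, then their final vectors differ by $u-u'$, which proves \ref{it:diam}. Property \ref{it:card} follows from $\sum_{\ell'\le\ell}1/\nu_{\ell'}\le2/\nu_\ell$.
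\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
By Lemma~\ref{lem:size}, only \eqref{eq:unif} remains to be shown. Rows with $q_j=1$ contribute nothing to its left side. For the others, which form a set $\calJ$, \eqref{eq:q} gives
\begin{equation}
w_jH(\tau_{j\ell})\le\nu_\ell/Q\qquad\text{for all }j\in\calJ\text{ and }0\le\ell\le L. \label{eq:flat}
\end{equation}
Fix $W\ge\eps$, let $\calB$ and $\calP_\ell$ be as in Lemma~\ref{lem:cover}, and note that $\barx\in\calB$. Define
\[
Z:=\sup_{u\in\calB}H_w(u),\qquad E_\chi:=\sup_{u\in\calB}\Big|\sum_j(w_j-p_j)\chi_j(t_j(u))\Big|.
\]
Let $r:=\ln((L+1)/\rho')\ge1$, and let $\|\cdot\|_r$ denote the $L^r$ norm of a random variable. Below, $C$ denotes absolute constants. By the standard symmetrization inequality,
\[
\|E_\chi\|_r\le2\,\big\|\sup\nolimits_{u\in\calB}|X(u)|\big\|_r,\qquad\text{where }X(u):=\sum_{j\in\calJ}s_jw_j\chi_j(t_j(u))
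\]
and the $s_j$ are independent uniform signs. Note that $X(\barx)=0$.

Choose a representative in each cell, taking $\barx$ whenever the cell is all of $\calB$. Let $\pi_\ell(u)$ be the representative of the cell of $\calP_\ell$ that contains $u$, and put $\pi_{L+1}(u):=u$. Then $\pi_\ell(u)$ and $\pi_{\ell+1}(u)$ lie in the same cell of $\calP_\ell$.

For $t,t'\in[-1,S]$ and $a:=\max\{|t|,|t'|\}$, we have $\min\{1,a\}^2=H(a)/\max\{1,a\}$ and $\max\{1,|t-t'|\}\le2\max\{1,a\}$. Hence \eqref{eq:adm} implies
\[
(\chi_j(t)-\chi_j(t'))^2\le2\big(H(t)+H(t')\big)\,H(t-t').
\]
Combining this with Lemma~\ref{lem:cover}\ref{it:diam} and \eqref{eq:flat}, we find
\begin{equation}
\sum_{j\in\calJ}w_j^2\Big(\chi_j\big(t_j(\pi_{\ell+1}(u))\big)-\chi_j\big(t_j(\pi_\ell(u))\big)\Big)^2\le\frac{4Z\nu_\ell}Q\qquad(0\le\ell\le L). \label{eq:incr}
\end{equation}

Condition on $w$, and consider the increments $X(\pi_{\ell+1}(u))-X(\pi_\ell(u))$. For $\ell<L$ they vanish unless $\nu_{\ell+1}\le32W$, and there are at most $|\calP_{\ell+1}|$ distinct ones. By Hoeffding's inequality, a union bound and \eqref{eq:incr}, the largest of their absolute values has conditional $L^r$ norm at most
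\[
C\sqrt{\frac{Z\nu_\ell}Q\big(\ln|\calP_{\ell+1}|+r\big)}\le C\sqrt{\frac{ZW}Q\big(\ln(2m+1)+r\big)}.
\]
For $\ell=L$, the Cauchy--Schwarz inequality bounds every increment by $\sqrt{4mZ\nu_L/Q}\le2\sqrt{ZW/Q}$. Adding these $L+1$ bounds and averaging over $w$, we obtain, for every admissible family,
\begin{equation}
\|E_\chi\|_r\le\xi\sqrt{W\,\|Z\|_r},\qquad\text{where }\xi:=C(L+1)\sqrt{\frac{\ln(2m+1)+r}Q}\le\frac\alpha{12}. \label{eq:moment}
\end{equation}
The last inequality holds once $C_0$ is large enough.

Apply \eqref{eq:moment} first with $\chi_j=H/2$. It gives $\|Z\|_r\le W+2\xi\sqrt{W\|Z\|_r}$, and hence $\|Z\|_r\le2W$. Therefore $\|E_\chi\|_r\le2\xi W$ for every admissible family. By Markov's inequality, $E_\chi\le6\xi W\le\alpha W/2$ except with probability $3^{-r}\le\rho'/(L+1)$.

Finally, take a union bound over $W=2^i\eps$ for $i=0,\ldots,L$. Since $H_p\le S\le2^L\eps$ on $\calX$, each $u\in\calX$ satisfies $H_p(u)\le W\le2(H_p(u)+\eps)$ for one of these values. This proves \eqref{eq:unif}.
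\end{proof}

\section{A Lower Bound on the Number of Passes}\label{sec:lower}

We now show that the logarithmic number of passes is inherent in \eqref{eq:P}. In this section, the memory of an algorithm is the number of bits that it retains from one row to the next; all other computation is free. We say that an instance has \emph{short entries} if all $p_j$ and all entries of $A$ lie in $[0,1]$ and are multiples of $2^{-\lceil\log_2(1/\eps)\rceil}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\calM_0$ with the following property. Let $\eps\in(0,1/2]$, $n\ge\log_2(1/\eps)$ and $\calM\ge\max\{\calM_0,\log_2(1/\eps)\}$. Consider the instances of \eqref{eq:P} with $n$ variables, at most $\calM^7$ rows and short entries. Any randomized algorithm with $\calM$ bits of memory that finds an $\eps$-optimal solution of each of them with probability at least $2/3$ makes at least $c\ln(1/\eps)/\ln\calM$ passes.
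\end{theorem}

We reduce from pointer chasing. Alice holds a map $\psi_A$ and Bob holds a map $\psi_B$, both from $\{0,1\}^d$ to itself. Let $N:=2^d$, and let $\psi_l:=\psi_A$ for odd $l$ and $\psi_l:=\psi_B$ for even $l$. The players must find $v_k$, where $v_0:=0$ and $v_l:=\psi_l(v_{l-1})$. We use a weak form of the theorem of Nisan and Wigderson~\cite{NW93} (see also~\cite{Yeh20}). For $k\ge4$, any randomized protocol with at most $k/2$ messages and success probability $2/3$ communicates at least $c_1N/k^2-c_2kd$ bits in the worst case, where $c_1,c_2>0$ are absolute constants.

Given $\psi_A$ and $\psi_B$, we build an instance of \eqref{eq:P}. It has a variable $x_0$, and variables $x_{l,i,s}$ for $l\in[k]$, $i\in[d]$ and $s\in\{0,1\}$. Any further variables get zero columns. Let $\lambda:=2^{-(d+2)}$ and $\mu:=2^{-8d}$, and write $v[i]$ for the $i$-th bit of $v$. The linear forms $a_j^\top x$ are as follows.
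\begin{itemize}
\item Level $1$ has the forms $x_{1,i,v_1[i]}$ for $i\in[d]$, each with weight $\mu$.
\item Level $l\in\{2,\ldots,k\}$ has, for each $v\in\{0,1\}^d$ and $i\in[d]$, the form
\begin{equation}
x_{l,i,\psi_l(v)[i]}+\lambda\sum_{i'=1}^dx_{l-1,i',1-v[i']}\qquad\text{with weight }\mu^l. \label{eq:gadget}
\end{equation}
\item The form $x_0$ receives the remaining weight, which is at least $1-2Nd\mu>0$.
\end{itemize}

\begin{lemma}\label{lem:decode}
If $\eps\le\mu^k/16$, then every $\eps$-optimal solution $x$ satisfies $x_{k,i,v_k[i]}>x_{k,i,1-v_k[i]}$ for all $i\in[d]$.
\end{lemma}

\begin{proof}
Call $x_0$ and the variables $x_{l,i,v_l[i]}$ \emph{on}, and all other variables \emph{off}. Call the level-$1$ forms, and the forms \eqref{eq:gadget} with $v=v_{l-1}$, \emph{active}. An active form of level $l$ consists of one on-variable of level $l$ and off-variables of level $l-1$. Each inactive form of level $l$ contains an on-variable of level $l-1$, with coefficient $\lambda$.

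Let $x^*$ maximize $f$ over the face of $\Delta_n$ where the off-variables vanish. The maximum is finite, since every form contains an on-variable. On this face each on-variable is itself one of the forms, so it is positive at $x^*$. The optimality conditions and the identity $\ip{\nabla f(x)}{x}=1$ then show that the partial derivative of $f$ at $x^*$ in each on-variable equals one. The active form alone contributes $\mu^l/x^*_{l,i,v_l[i]}$ to this derivative, and so
\[
x^*_{l,i,v_l[i]}\ge\mu^l .
\]
Consequently, at $x^*$, each active form of level $l$ is at least $\mu^l$, and each inactive one is at least $\lambda\mu^{l-1}$.

An off-variable occurs in at most $d$ active forms, each time with coefficient $\lambda$. It occurs in at most $2Nd$ inactive forms, with coefficient at most one. Its partial derivative at $x^*$ is thus at most $d\lambda+2Nd\mu/\lambda\le1/2$. It follows that $x^*$ is optimal over all of $\Delta_n$.

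For $x\in\Delta_n$ with $f(x)>-\infty$, put $r_j:=a_j^\top x/a_j^\top x^*$. Then
\[
f^*-f(x)=\ip{e-\nabla f(x^*)}{x}+\sum_jp_j\,(r_j-1-\ln r_j),
\]
and every term on the right is nonnegative. If $x$ is $\eps$-optimal, the first term shows that its off-variables sum to at most $2\eps$. For an active form of level $k$, the second term gives $r_j-1-\ln r_j\le1/16$, and hence $r_j\ge1/2$. Therefore $x_{k,i,v_k[i]}\ge\mu^k/2-2\eps\ge6\eps>x_{k,i,1-v_k[i]}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d:=\lceil5\log_2\calM\rceil$ and $k:=\lfloor(\log_2(1/\eps)-4)/(8d)\rfloor$. If $k<4$, the claim holds for small $c$ because at least one pass is made. So assume $k\ge4$. Then $\eps\le\mu^k/16$, $2dk+1\le n$ and $k\le\calM$. The instance above has short entries, and it has at most $kNd+1\le\calM^7$ rows when $\calM_0$ is large.

Alice knows the form $x_0$ and the odd levels, and Bob knows the even levels. Place Alice's rows first in the stream. Suppose that the algorithm makes $P\le k/4$ passes. The players can simulate it by exchanging its memory $2P-1$ times. Bob then reads off $v_k$ by Lemma~\ref{lem:decode} and sends it to Alice. This protocol has at most $k/2$ messages and uses at most $k\calM\le\calM^2$ bits. But $c_1N/k^2-c_2kd\ge c_1\calM^3-c_2\calM d>\calM^2$ when $\calM_0$ is large, which is a contradiction. Hence $P>k/4$, and the theorem follows.
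\end{proof}

\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ such that the following holds whenever $2^{-n}\le\eps\le1/n$ and $\calM\ge n^C$. For the instances in Theorem~\ref{thm:lower}, the least number of passes in which an algorithm with $\calM$ bits of memory finds an $\eps$-optimal solution with probability at least $2/3$ is
\[
\Theta\Big(1+\frac{\ln(1/\eps)}{\ln\calM}\Big).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use Corollary~\ref{cor:P}(iii) with $\rho=1/3$, taking $\gamma$ to be the largest power of two not exceeding $\calM^{-1/20}$. This gives the stated number of passes. We must check that each retained number needs only $\tO(1)$ bits. Here ``polynomial'' refers to $m$, $n$, $1/\eps$ and $1/\gamma$.

\emph{The point $\barx$.} The functions $\Psi_i$ have polynomially bounded Lipschitz constants and are minimized only approximately. We may therefore choose the $u^i$ on a fixed rational grid in $\Delta_n$ of inverse polynomial mesh. Then every $x^k$ has rational entries of $\tO(1)$ bits.

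\emph{The samples.} For a sampled row we keep $a_j$, $p_j$ and $q_j$, after rounding $q_j$ up to a power of two. This preserves \eqref{eq:flat} and at most doubles the expected sample size. The number $q_j$ is short because $q_j\ge p_j$.

\emph{The running sums.} The entries of $\nabla f(\barx)$ and $M_\ell^{(j)}$ are polynomially bounded, so $\tO(1)$ bits give any prescribed inverse polynomial error. For the gradient, we make this error change each $\Psi_i$ by at most $\zeta/4$, and we solve the perturbed problem to within $\zeta/2$. For the matrices, we have $M_\ell^{(j)}\succeq I/16$, so the error can be made to change $b_j^\top(M_\ell^{(j)})^{-1}b_j$ by at most a factor of two. Twice the computed value then satisfies \eqref{eq:theta} with $4\Gamma$ in place of $\Gamma$.

Since $\log_2(1/\eps)\le n$, the total is $\tO(n^2/\gamma^9)\le\calM^{1/2}(n+\ln\calM)^{O(1)}$ bits. This is at most $\calM$ when $C$ is large enough.
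\end{proof}

\section{Complexity Comparison of SER and Earlier Methods}

Table~\ref{tab:comp} extends the comparison in~\cite[Section~4]{Zhao21}. As in that paper we take $p_1=\cdots=p_m=1/m$, although the bounds for SER hold for all weights. We also assume $m\ge n$.

\begin{table}[ht]\centering\renewcommand{\arraystretch}{1.35}
\caption{Cost of finding an $\eps$-optimal solution of \eqref{eq:P} with equal weights and $m\ge n$. A dash means that no bound is listed for that measure.}\label{tab:comp}
\medskip
\begin{tabular}{|l|c|c|}\hline
Method & Arithmetic operations & Passes\\\hline
RSGM~\cite{BBT17,LFN18} & $\tO(n\,\nnz(A)/\eps)$ & $\tO(n/\eps)$\\\hline
FW-LHB~\cite{ZF23} & $\tO(m\,\nnz(A)/\eps)$ & $\tO(m/\eps)$\\\hline
MG~\cite{Zhao21} & $O(\nnz(A)\ln(n)/\eps)$ & $O(\ln(n)/\eps)$\\\hline
LB-SDA~\cite{TCL24} (in expectation) & $\tO(n^2/\eps^2)$ & --\\\hline
Path-following~\cite{Nest04} & $\tO(m^{1.5}n^2)$ & $\tO(\sqrt m)$\\\hline
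Lee--Song--Zhang~\cite{LSZ19} & $\tO(m^{2.38})$ & --\\\hline
SER, Corollary~\ref{cor:P}(i) & $\tO(\nnz(A)+n^{2.38})$ & --\\\hline
SER, Corollary~\ref{cor:P}(ii) & polynomial & $\lceil\log_2(4n/\eps)\rceil$\\\hline
\end{tabular}
\end{table}

When $\nnz(A)\ge n^{2.38}$, for example when $A$ is dense and $m\ge n^{1.38}$, SER solves \eqref{eq:P} to high accuracy at the cost of polylogarithmically many MG iterations. For other shapes, its bound is below that of MG once $\eps$ is smaller than $\nnz(A)/n^{2.38}$ by a polylogarithmic factor. The hidden factors are large, and we have not tried to optimize them. We make no claim about practical speed. MG also remains preferable when $n^2$ numbers cannot be stored.

\begin{remark}
The term $n^{2.38}$ reflects the cost of linear programming. Let $U\in[-1,1]^{k\times n}$, and suppose that $Ux=0$ has a solution in $\Delta_n$; this is Karmarkar's form of the linear feasibility problem. Take the $2k$ rows $e\pm U_j$, where $U_j$ is the $j$-th row of $U$, with equal weights. Then $f(x)=\frac1{2k}\sum_j\ln(1-(Ux)_j^2)$ and $f^*=0$, so every $\eps$-optimal $x$ satisfies $\|Ux\|_2^2\le2k\eps$. For $k=\Theta(n)$, an exponent for \eqref{eq:P} below that of matrix multiplication would thus improve on the bound of~\cite{CLS19} for such linear programs.
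\end{remark}

\appendix

\section{Solving the Subproblems on the Simplex}\label{app:sub}

We use the following theorem of Lee, Song and Zhang~\cite{LSZ19}, stated with the current bounds on the exponents of matrix multiplication. Consider a feasible problem
\[
\min\{\bar c^\top z:\;Uz=\bar b,\;z\in K_1\times\cdots\times K_s\}
\]
in $N$ variables, where $U$ has full row rank and $\|z\|_2\le\Omega$ on the product of the $K_i$. Suppose that each $K_i$ is a compact convex set of dimension $O(1)$. Suppose also that it has an $O(1)$-self-concordant barrier with a known minimizer, whose gradient and Hessian can be evaluated in $O(1)$ operations. Then, for any $\xi\in(0,1)$, a randomized algorithm uses $N^{2.38}\ln^{O(1)}(N/\xi)$ operations and returns, with at least constant probability, a point $z\in K_1\times\cdots\times K_s$ such that
\[
\bar c^\top z\le\mathrm{OPT}+\xi\Omega\|\bar c\|_2\qquad\text{and}\qquad\|Uz-\bar b\|_1\le3\xi\Big(\Omega\sum_{i,j}|U_{ij}|+\|\bar b\|_1\Big).
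\]

Consider \eqref{eq:SP} with $\calX=\Delta_n$, $R=0$ and $\gamma=1/4$. Let $\bar y:=S+2$ and $\bar v:=3\bar y\ln\bar y+2\bar y$. Use the blocks $u_i\in[0,1]$, each with the usual logarithmic barrier and minimizer $1/2$. For each sampled row, add the block
\[
\{(y_j,v_j):\;y_j\ge0,\;y_j\ln y_j\le v_j\le\bar v\},\qquad\text{with barrier }-\ln(v-y\ln y)-\ln y-\ln(\bar v-v).
\]
This barrier is $3$-self-concordant~\cite[Section~4.3.5]{Nest04}, and its gradient vanishes at $(\bar y,\,2\bar y\ln\bar y+\bar y)$. Impose the linearly independent constraints $e^\top u=1$ and $y_j-b_j^\top u=1$, and minimize $\ip cu+\sum_jw_jv_j$. Since $1\le1+b_j^\top u\le\bar y$ on $\Delta_n$, this problem is equivalent to \eqref{eq:SP}. It has $N=\tO(n)$ variables.

We have $w_j\le1$ because $q_j\ge p_j$, and $\|b_j\|_2\le S$ by \eqref{eq:range}. Hence $\Omega$ and all the data are bounded by a polynomial in $m$, $n$ and $1/\eps$. Given an output whose residual is at most $\xi'\le1/(2S+2)$, replace $u$ by $\hat u:=u/(e^\top u)\in\Delta_n$. Then $\|\hat u-u\|_1\le\xi'$ and $|y_j-1-b_j^\top\hat u|\le(S+1)\xi'$. The function $y\ln y$ is $O(\Lambda)$-Lipschitz on $[1/2,\bar y+1]$. An inverse polynomial value of $\xi$ therefore makes $\hat u$ optimal for \eqref{eq:SP} to within $\eta\zeta$.

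Finally, repeat the computation $O(\ln(1/\rho'))$ times and keep the point $\hat u$ with the smallest objective value. This lowers the failure probability to $\rho'$, at a total cost of $\tO(n^{2.38})$ operations. \qed

\end{document}
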